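# An Order-Sharp Gain Threshold for Weight Stability in Deep Lyapunov-Based KAN Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lyapunov-based Kolmogorov-Arnold network (Lb-KAN) control assigns part of its sliding-mode gain to a Taylor remainder. This paper determines, up to constants, how large that part must be to keep the weights stable for every smooth reference, with no prescribed speed limit. The plant is exactly a KAN with at least two inputs, at least two layers, spline degree at least three, and a sufficiently large grid size $G$. The adaptation gain is scalar, and the initial network is generic and nonconstant, with bounded edge slopes and curvatures. For a small initial weight error $\rho$, the required margin over the disturbance bound has order $\rho\min\{1,G\rho\}$. Above this order, the weight error never exceeds $\rho$ and the tracking error converges. Below it, there is a plant for which a reference and an admissible disturbance can rewrite the learned decomposition while the tracking error stays arbitrarily small. The target can be any network that fits within the projection ball and retains a $G$-independent number of the initial weights. With zero margin, the ideal weights of almost every plant in the same smooth class are unstable over the set of references.

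## I. Introduction

Lyapunov-based neural controllers update all layers online through the network Jacobian [1], [2]. Their analysis linearizes the network in its weights and treats the remainder as a disturbance, which is still the standard approach [3]. Shen, Xue, Wang, and Dixon [4] applied this design to Kolmogorov-Arnold networks (KANs) [5]. They proved boundedness and asymptotic tracking under the condition

$$k_s>\bar\varepsilon+\bar R+\bar d, \tag{1}$$

where $k_s$ is the sliding-mode gain, and the three terms bound the reconstruction error, the remainder, and the disturbance. They also proposed reading the learned edge functions as a decomposition of the dynamics.

Refining the spline grid reduces $\bar\varepsilon$, so the value of refinement depends on whether $\bar R$ is needed. There are reasons to hope that it is not. The remainder is of second order, and the local support of B-splines has been used to argue that online updates preserve what was learned elsewhere [6], [7].

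Earlier negative results do not settle this question. The instability and bursting examples in [8] and [9] are driven by unmodeled dynamics or perturbations. Gradient laws are known to be inadequate for some nonlinear parameterizations [10], but that work gives no gain threshold for networks. The lower bounds for KANs in [11] concern approximation. The closest phenomenon is the data-ordering attack in [12], where selected clean samples imitate poisoned gradients. That attack is supported by experiments and a gradient-matching argument. It gives no guarantee near the true weights, where all residuals are small.

This paper shows that the remainder term is needed even when $\bar\varepsilon=0$. The results assume at least two inputs and two layers, spline degree at least three, a fine grid, a scalar adaptation gain, and the regularity in Assumption 1. There are three contributions.

1. The margin $k_s-\bar d$ needed for weight stability, in the worst case over plants and references, has order $\rho\min\{1,G\rho\}$ for small initial weight error $\rho$ (Theorems 1 and 2).
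2. Below this threshold, for almost every initial network, a mismatch in $3n+1$ weights of an $n$-state plant allows the decomposition to be rewritten, apart from a bounded number of weights (Theorem 2). Both performance measures reported in [4] remain small throughout.
3. For almost every fixed plant, the threshold has order $G\rho^2$ as $\rho\to0$. Below it, the tracking error can be made to burst to a size independent of $\rho$ (Theorem 3).

The references constructed here oscillate rapidly and depend on the plant. They are admissible in [4], whose gain condition does not involve the reference speed.

### Notation and Preliminaries

Norms are Euclidean, and $\mathbf e_j$ is the $j$-th unit vector. The componentwise set-valued signum is $\mathrm{SGN}$. For a finitely supported $\mu:\mathbb R^n\to\mathbb R$, let $\langle\mu,F\rangle\triangleq\sum_y\mu(y)F(y)$. The unit mass at $y$ is $\mathbf 1_y$. Almost every (a.e.) refers to Lebesgue measure on the weights.

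A function on a compact interval is *piecewise analytic* if there are finitely many closed subintervals covering it, on each of which the function extends analytically. Composition with a spline preserves this property, because an analytic piece is either constant or meets each knot finitely often.

The following invariance theorem is used [13]. Let $\mathcal O$ be open, $\mathcal R$ closed, and $V$ a locally Lipschitz vector field. Suppose $\operatorname{dist}(\vartheta+\delta V(\vartheta),\mathcal R)=o(\delta)$ as $\delta\downarrow0$ for every $\vartheta\in\mathcal R\cap\mathcal O$. Then a forward integral curve in $\mathcal O$ that starts in $\mathcal R$ remains in $\mathcal R$.

## II. System Dynamics and Objective

The plant is $\dot x=\Phi(x,\theta)+u+d(t)$, where $x\in\mathbb R^n$, $\|d\|\le\bar d$, and $\Phi$ is the KAN of Section III-A with unknown weights $\theta$. Thus, the reconstruction error is zero. A *reference* is a smooth map $x_d$ into $\mathcal X\triangleq[-1,1]^n$ with bounded derivative.

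Let $e\triangleq x-x_d$ and $J\triangleq\partial\Phi/\partial\vartheta$, where $\vartheta$ denotes a general weight vector. The controller of [4], with adaptation gain $\gamma I$ as in its simulations, is

$$u=-\Phi(x,\hat\theta)-k_ee-k_s\operatorname{sgn}(e)+\dot x_d,\qquad \dot{\hat\theta}=\operatorname{proj}\big(\gamma J(x,\hat\theta)^\top e\big),$$

where $k_e,\gamma>0$ and $k_s\ge0$. The projection is inactive when $\|\hat\theta\|<\bar\theta$, and every trajectory considered below stays in that ball. With the residual $r(x,\vartheta)\triangleq\Phi(x,\theta)-\Phi(x,\vartheta)$, the Filippov closed loop is

$$\dot e\in-k_ee-k_s\mathrm{SGN}(e)+r(x_d+e,\hat\theta)+d,\qquad \dot{\hat\theta}=\gamma J(x_d+e,\hat\theta)^\top e. \tag{2}$$

Forward solutions are unique, since $\mathrm{SGN}$ is monotone and the other terms are locally Lipschitz in the state. Throughout, $e(0)=0$ and $\hat\theta(0)=\theta_0$.

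The objective is to find the smallest margin $k_s-\bar d$ that keeps $\hat\theta$ near $\theta$ for all references when $\|\theta-\theta_0\|\le\rho$. It will be expressed through

$$g(\rho)\triangleq\rho\min\{1,G\rho\}.$$

## III. Counterexample Development

### A. Lb-KAN Architecture

The shape is $[n_1,\dots,n_{L+1}]$, with $n_1=n_{L+1}=n\ge2$ and $L\ge2$. The hidden widths are arbitrary. Let $B_1,\dots,B_{G+k}$ be the uniform B-splines of degree $k\ge3$ for the grid on $[-2,2]$ with spacing $h\triangleq4/G$. They are $C^2$ on $\mathbb R$ and sum to one on $[-2,2]$.

Let $b(z)\triangleq z/(1+\exp(-z))$ and $\mathcal E\triangleq\operatorname{span}\{b,B_1,\dots,B_{G+k}\}$. The nodes are

$$\eta_1=x,\qquad \eta_{l+1,j}=\sum_{i=1}^{n_l}\phi_{l,j,i}(\eta_{l,i}),\qquad \Phi=\eta_{L+1},$$

where $\phi_{l,j,i}\in\mathcal E$. The weights are the coefficients of these edge functions. The coefficient of $b$ is the *base weight* $w_{l,j,i}$. Equivalently, $\eta_{l+1}=\vartheta_lX_l(x,\vartheta)$, where $X_l$ stacks the values of $b$ and of the B-splines at the nodes of layer $l$.

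**Assumption 1.** The nominal network belongs to the set $\mathcal W$ of weights that satisfy, for a fixed $\Lambda$:

1. $|\phi'|,|\phi''|\le\Lambda$ on $[-2,2]$ for every edge.
2. Every hidden node maps $\mathcal X$ into $[-1,1]$.
3. $\|\partial_x\Phi(x^0)\|\ge1/\Lambda$ at some $x^0\in[-\frac12,\frac12]^n$.

For large $\Lambda$, the set $\mathcal W$ has nonempty interior for every $G$, as is seen by perturbing the edges $z\mapsto z/(2n_l)$. Positive constants $c$, $C$, $G_0$, and those in $O(\cdot)$, depend only on the shape, $k$, and $\Lambda$, unless stated otherwise. They may change between occurrences, and $G\ge G_0$ throughout.

**Lemma 1.** Let $\vartheta^\circ\in\mathcal W$ and $\operatorname{dist}(x,\mathcal X)\le c$.

(a) If $\|\vartheta-\vartheta^\circ\|\le c$, then $\|\eta_l(x,\vartheta)-\eta_l(x,\vartheta^\circ)\|\le C\|\vartheta-\vartheta^\circ\|$ for all $l$.

(b) If $\|\vartheta-\vartheta^\circ\|\le3/G$, then $\|\partial_\vartheta^2\Phi(x,\vartheta)\|\le CG$.

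*Proof:* A weight change of norm $\delta$ changes each edge function and its first two derivatives on $[-2,2]$ by $O(\delta)$, $O(G\delta)$, and $O(G^2\delta)$. Part (a) follows by induction over the layers, using the Lipschitz constant $\Lambda$ of the unperturbed edges. In particular, the hidden nodes stay in $[-2,2]$.

For (b), take a unit direction with edge functions $a_{l,j,i}$. The first and second variations $\xi$ and $\xi^{(2)}$ of the nodes vanish in layer 1 and satisfy

$$\xi_{l+1,j}=\sum_i\big[\phi'_{l,j,i}(\eta_{l,i})\,\xi_{l,i}+a_{l,j,i}(\eta_{l,i})\big], \tag{3}$$

$$\xi^{(2)}_{l+1,j}=\sum_i\big[\phi'_{l,j,i}\,\xi^{(2)}_{l,i}+\phi''_{l,j,i}\,\xi_{l,i}^2+2a'_{l,j,i}\,\xi_{l,i}\big].$$

Here $\phi',a=O(1)$ and $\phi'',a'=O(G)$. Hence $\xi=O(1)$ and $\xi^{(2)}=O(G)$. ∎

The failure to be established is defined as follows.

**Definition 1.** Let $\mathcal I$ be a set of weight indices and $\bar r>0$. The closed loop is *rewritable outside $\mathcal I$ at level $\bar r$* if the following holds. Let $\theta^\dagger$ agree with $\theta_0$ on $\mathcal I$ and satisfy $\|\theta_0\|+\|\theta^\dagger-\theta_0\|<\bar\theta$, and let $\epsilon>0$. Then some reference, admissible disturbance, and $T>0$ give

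$$\max_{[0,T]}\|e\|\le\epsilon,\qquad \frac1T\int_0^T\|r(x,\hat\theta)\|^2dt\le\bar r^2,$$

$$\max_l\,\max_{x\in\mathcal X}\|\eta_l(x,\hat\theta(T))-\eta_l(x,\theta^\dagger)\|\le\epsilon.$$

### B. Structure of the Jacobian

The update law moves the weights within

$$\mathcal D(\vartheta)\triangleq\operatorname{span}\{J(y,\vartheta)^\top\mathbf e_j:\ y\in\mathcal X,\ 1\le j\le n\},$$

up to the offset $e$ in the argument. The next lemma shows that this space contains the directions that train one node alone.

Call $\vartheta$ *nonresonant* if all base weights are nonzero and $p\,w_{l,j,i}/w_{l,j',i}\notin\mathbb Z$ for all $l$, $i$, $j\ne j'$, and integers $1\le p\le n_{l+1}$. This condition is open, holds a.e., and places no restriction on the spline weights. The proof adapts the pole-tracking method developed for sigmoidal networks in [14] and [15].

**Lemma 2.** Let $\vartheta$ be nonresonant and $y\in\mathcal X$. Then $\mathcal D(\vartheta)$ contains every weight vector that equals $X_l(y,\vartheta)^\top$ in one row of layer $l$ and is zero elsewhere.

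*Proof:* Let $v\perp\mathcal D(\vartheta)$, so that its variations (3) satisfy $\xi_{L+1}=0$ on $\mathcal X$. It suffices to show that every $\xi_l$ vanishes. Then (3) gives $v_lX_l=0$ on $\mathcal X$, so $v$ is orthogonal to the stated vectors.

Fix $x_2,\dots,x_n$ and write $z=x_1$. Divide $[-1,1]$ into finitely many intervals on which each node stays in one closed polynomial piece of the splines. On one such interval, each edge function is a multiple of $b$ plus a polynomial. Continue these formulas to complex $z$. The singularities of $b$ are simple poles at $\mathcal Z\triangleq\pi\mathrm i(2\mathbb Z+1)$.

The following claim holds for $2\le l\le L$. The functions $\eta_{l,i}$ and $\xi_{l,i}$ are holomorphic off a closed countable set $E_l$ that avoids the real axis. At some isolated point $z_l\in E_l$, they are meromorphic, and each $\eta_{l,i}$ has a simple pole whose residue is $w_{l-1,i,1}$ times a nonzero factor independent of $i$.

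For $l=2$, take $E_2=\mathcal Z$ and $z_2=\pi\mathrm i$. Assume the claim for $l$. The set $\mathbb C\setminus E_l$ is connected and each $\eta_{l,i}$ is nonconstant. Thus $E_{l+1}\triangleq E_l\cup\bigcup_i\eta_{l,i}^{-1}(\mathcal Z)$ is closed, countable, and disjoint from the real axis.

Fix $i$. Since $1/\eta_{l,i}$ is locally invertible at $z_l$, there are points $z^{(q)}\to z_l$ with $\eta_{l,i}(z^{(q)})=(2q+1)\pi\mathrm i$ and nonzero derivative. For $i'\ne i$, let $\lambda=w_{l-1,i',1}/w_{l-1,i,1}$. The function $\eta_{l,i'}-\lambda\eta_{l,i}$ is holomorphic at $z_l$, so as $q\to\infty$,

$$\eta_{l,i'}(z^{(q+p)})-\eta_{l,i'}(z^{(q)})\to2\pi\mathrm i\,p\lambda\notin2\pi\mathrm i\,\mathbb Z,\qquad 1\le p\le n_l.$$

Among any $n_l$ consecutive large indices, each $i'\ne i$ therefore has $\eta_{l,i'}(z^{(q)})\in\mathcal Z$ at most once. Consequently, at infinitely many $z^{(q)}$, only node $i$ takes a value in $\mathcal Z$.

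At such a point, $\eta_{l+1,j}$ has a simple pole with residue proportional to $w_{l,j,i}$. Taking $i=1$ proves the claim for $l+1$. Moreover, by (3), the double-pole coefficient of $\xi_{l+1,1}$ at that point is a nonzero multiple of $\xi_{l,i}(z^{(q)})$.

Suppose $\xi_{l+1,1}$ vanishes on the real interval. It then vanishes on $\mathbb C\setminus E_{l+1}$, so $\xi_{l,i}$ has zeros accumulating at $z_l$. Since $\xi_{l,i}$ is meromorphic there, it vanishes identically. Downward induction from $l=L$ completes the proof. ∎

Two further properties hold generically.

**Lemma 3.** Let $\mathcal C$ be a polygonal curve and $P\subset\mathcal C$ a finite set. For a.e. $\vartheta$, the following hold.

(a) The matrix with rows $[1,\operatorname{vec}J(y,\cdot)^\top]$, $y\in P$, has constant rank near $\vartheta$.

(b) Let $2\le l\le L$. Suppose the range on $\mathcal C$ of some node in layer $l-1$ contains $n_l$ disjoint B-spline supports. If $a_i\in\mathcal E$ and $\sum_ia_i(\eta_{l,i})=0$ on $\mathcal C$, then each $a_i$ is constant near each point of $\eta_{l,i}(P)$.

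*Proof:* (a) Each minor is continuous in $\vartheta$. At every point, it equals one of finitely many real-analytic functions, obtained by choosing the polynomial pieces. Discard the zero sets of those functions that are not identically zero. These sets are null. If a minor vanishes at a remaining point, continuity forces it to vanish nearby.

(b) Fix the weights that determine $X_{l-1}$, and vary the rows $\omega_i$ of $\vartheta_{l-1}$, so that $\eta_{l,i}=\omega_iX_{l-1}$. By Fubini's theorem, it suffices to treat a.e. choice of rows.

Consider the functions $1$, $b(\eta_{l,i})$, and $\eta_{l,i}^p$, for $1\le i\le n_l$ and $1\le p\le k$. Their Gram determinant on $\mathcal C$ is analytic in the rows. It is nonzero when the $\eta_{l,i}$ are the $n_l$ disjointly supported B-splines in the hypothesis. Indeed, a linear relation has zero constant term, as is seen where all these B-splines vanish. It then holds for each $i$ separately on a nondegenerate interval, where $b,z,\dots,z^k$ are independent. Hence these functions are linearly independent for a.e. choice of rows.

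Next, fix $i$ and all rows except $\omega_i$. There is a finite set $F\subset\mathcal C$, containing $P$ and the vertices, off which $X_{l-1}$ and every $B_q(\eta_{l,i'})$ with $i'\ne i$ are analytic along the curve. Since $X_{l-1}$ never vanishes, for a.e. $\omega_i$ the node $\eta_{l,i}$ takes no knot value on $F$. Assume this for all $i$.

Any knot interior to the interval $\eta_{l,i}(\mathcal C)$ is crossed at a point outside $F$. Near that point, $a_i(\eta_{l,i})=-\sum_{i'\ne i}a_{i'}(\eta_{l,i'})$ is analytic. Thus the two analytic pieces of $a_i$ at that knot coincide. On $\eta_{l,i}(\mathcal C)$, the function $a_i$ is therefore a multiple of $b$ plus a single polynomial of degree at most $k$.

Linear independence makes $a_i$ constant on this nondegenerate interval. Since no point of $\eta_{l,i}(P)$ is a knot, $a_i$ is constant near each of them. ∎

### C. Weight Error Design

The construction needs two distributions of the reference with the same mean Jacobian and opposite mean residuals. Such a pair cannot exist for a network that is linear in its weights.

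Given a finite $P\subset\mathcal X$, $\kappa\ge0$, and $\bar r>0$, call $\vartheta$ *active* if $\|r(y,\vartheta)\|<\bar r$ on $P$ and there are $\mu_0,\nu_1,\dots,\nu_n:P\to\mathbb R$ such that, at $\vartheta$,

$$\begin{gathered}\langle\mu_0,1\rangle=1,\qquad \langle\mu_0,r\rangle=0,\qquad \kappa|\nu_j|<\mu_0\ \text{ on }P,\\ \langle\nu_j,1\rangle=0,\qquad \langle\nu_j,J\rangle=0,\qquad \langle\nu_j,r\rangle=\mathbf e_j.\end{gathered}\tag{4}$$

The pair is then $\mu_0\pm\kappa\nu_j$.

If an active $\vartheta$ has the property in Lemma 3(a), all nearby weights are active. To see this, project each $\nu_j$ onto the continuously varying annihilator of $1$ and $J$. Recombine the results to restore $\langle\nu_j,r\rangle=\mathbf e_j$, and correct $\mu_0$ by a small combination of them.

*Choice of a patch.* Fix $\vartheta^\circ\in\mathcal W$. By Assumption 1 and the chain rule, the inputs can be relabeled so that the following hold at $x^0$:

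- Each of the layers $1,\dots,L$ has a node with $|\partial_{x_2}\eta_{l,i}|\ge c$. Denote such a node in layer $L$ by $\zeta$.
- Some $j_0$ satisfies $|\partial\zeta/\partial\eta_{2,j_0}|\ge c$. When $L=2$, take $\eta_{2,j_0}=\zeta$.

The curvature bounds extend these inequalities to a ball of radius $c$ about $x^0$.

Let $m\ge n$ be an integer, fixed below. Choose B-splines $A_1,\dots,A_m$ with disjoint supports within $O(mh)$ of $x_1^0$. Choose B-splines $Z_1,\dots,Z_m,Z_1^\pm,\dots,Z_n^\pm$ with disjoint supports within $O(mh)$ of $\zeta(x^0)$.

Let $\Omega$ be the closed ball of radius $C_0mh$ about $x^0$, where $C_0$ is large and independent of $m$. For large $G$, it lies in the ball of radius $c$. By adjusting $x_2$, the values of $x_1$ and $\zeta$ can be prescribed independently. Thus the interior of $\Omega$ contains rational points with these properties:

- For $1\le p,q\le m$, the point $y_{pq}$ has $A_p(x_1)\ge c$, and $\zeta(y_{pq})$ is within $h/8$ of the midpoint of the first cell in the support of $Z_q$.
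- For $1\le j\le n$, the point $y_j^\pm$ has $x_1$ outside the supports of all $A_p$, and $Z_j^\pm(\zeta(y_j^\pm))\ge c$.

Let $P$ be the set of these points. Let $\mathcal C\subset\Omega$ be a polygonal curve through $P$, with rational vertices, that contains a segment of length at least $C_0mh$ parallel to the $x_2$ axis. For large $C_0$, the hypothesis of Lemma 3(b) holds on $\mathcal C$ for every $l$ and all weights near $\vartheta^\circ$.

Let $\mathcal I$ index all base weights, together with the spline weights whose supports come within $h$ of the range on $\Omega$ of the node they act on. Each such range has length $O(mh)$. Hence $|\mathcal I|\le C_1m$, with $C_1$ independent of $m$.

*Choice of annihilators.* Let $U\subset\mathbb R^{m\times m}$ be spanned by the entries of $J(\cdot,\vartheta^\circ)$, evaluated on the array $(y_{pq})$. Only weights in $\mathcal I$ contribute, so $\dim U\le nC_1m$. The space $U$ contains the constant array, because the B-splines of an output edge sum to one.

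Now fix $m\ge2n^2C_1$, and then $G_0$. Let $\Pi$ be the orthogonal projector onto $U$. Since $\operatorname{tr}\Pi\le nC_1m$, in some row $p$ of the array the diagonal entries of $\Pi$ sum to at most $nC_1$. The $n$ smallest of them, in columns $q_1,\dots,q_n$, sum to at most $\frac12$.

Let $E$ be the inclusion of these $n$ coordinates. Then $S\triangleq E^\top(I-\Pi)E\succeq\frac12I$. The arrays $\lambda_j\triangleq(I-\Pi)ES^{-1}\mathbf e_j$ satisfy

$$\langle\lambda_j,1\rangle=0,\quad \langle\lambda_j,J(\cdot,\vartheta^\circ)\rangle=0,\quad \lambda_j(y_{pq_i})=\delta_{ij},\quad \|\lambda_j\|\le\sqrt2. \tag{5}$$

Let $v_1$ be the weight vector that adds $A_p$ to the edge from $x_1$ to $\eta_{2,j_0}$. Let $v_2$ add $\beta_j\triangleq Z_{q_j}+Z_j^+-Z_j^-$ to the edge from $\zeta$ to output $j$, for every $j$. Together they involve $3n+1$ weights.

**Lemma 4.** Let $0<\rho\le c$. Set $s=\rho/(2\sqrt{3n+1})$ and $\tau=\min\{s,c_1h\}$, where $c_1$ is a small constant. For the plant $\theta=\vartheta^\circ+\tau v_1+sv_2$, the estimate $\vartheta^\circ$ is active with $\bar r=C\rho$ and every $\kappa\le cg(\rho)$.

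*Proof:* Let $\zeta_\tau$ be the node $\zeta$ at the weights $\vartheta^\circ+\tau v_1$. This perturbation shifts $\eta_{2,j_0}$ by $\tau A_p(x_1)$, and the later layers of $\vartheta^\circ$ have bounded first and second derivatives. Therefore,

$$r(y,\vartheta^\circ)=J(y,\vartheta^\circ)(\theta-\vartheta^\circ)+s\big[\beta(\zeta_\tau(y))-\beta(\zeta(y))\big]+O(\tau^2). \tag{6}$$

Off row $p$ of the array, $\zeta_\tau=\zeta$. On row $p$, $c\tau\le|\zeta_\tau-\zeta|\le h/8$ when $c_1$ is small. On the middle half of the first cell in its support, $Z_q'\ge c/h$.

Thus the bracket in (6) vanishes on the array except at the points $y_{pq_j}$. There it equals $D_j\mathbf e_j$, with $|D_j|\ge cG\tau$. By (5),

$$\langle\lambda_j,r(\cdot,\vartheta^\circ)\rangle=sD_j\mathbf e_j+O(\tau^2). \tag{7}$$

Since $\tau\le s$ and $G\ge G_0$, the matrix with columns (7) has an inverse of norm at most $C/(Gs\tau)\le C/g(\rho)$. Recombining the $\lambda_j$ gives $\nu_j$ that satisfy the second line of (4), with $|\nu_j|\le C/g(\rho)$.

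By Lemma 1, $\|r\|<C\rho$ on $P$. Also,

$$r(y_j^\pm,\vartheta^\circ)=\pm sZ_j^\pm(\zeta(y_j^\pm))\,\mathbf e_j,$$

which has norm at least $c\rho$. Put unit mass on each point of $P$, add masses of size $O(1)$ at the $y_j^\pm$ to cancel the total residual, and normalize. The result satisfies $\mu_0\ge c$ and $\langle\mu_0,r\rangle=0$. Hence (4) holds for $\kappa\le cg(\rho)$. ∎

### D. Reference Design

A *mixed reference* is a piecewise continuous family $\mu_t$ of probability vectors on a finite subset of $\mathcal X$. It defines the system

$$\begin{aligned}\dot e&\in-k_ee-k_s\mathrm{SGN}(e)+\langle\mu_t,r(\cdot+e,\hat\theta)\rangle+d,\\ \dot{\hat\theta}&=\gamma\langle\mu_t,J(\cdot+e,\hat\theta)\rangle^\top e,\end{aligned}\tag{8}$$

whose forward solutions are also unique. The next lemma is the classical relaxation argument [16], applied to (2).

**Lemma 5.** Every solution of (8) on $[0,T]$ with $\|\hat\theta\|<\bar\theta$ is a uniform limit of solutions of (2) with the same disturbance and initial state. Along this sequence, $\int_0^T\|r\|^2dt$ converges to $\int_0^T\langle\mu_t,\|r(\cdot+e,\hat\theta)\|^2\rangle dt$.

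*Proof:* Divide $[0,T]$ into $q$ equal intervals. In each, let $x_d$ dwell at each $y$ for the time $\int\mu_t(y)\,dt$. Smooth the jumps within $\mathcal X$ on a set of measure at most $1/q$, and keep $x_d$ constant after $T$. For continuous $F$, the integrals of $F(t,x_d(t))$ converge to those of $\langle\mu_t,F(t,\cdot)\rangle$, uniformly in the upper limit.

Stop the resulting solutions on leaving a compact tube around the given solution. They are uniformly Lipschitz. Every uniform subsequential limit solves (8), because weak limits of the signum selections lie in $\mathrm{SGN}(e)$. By uniqueness, the limit is the given solution, so no stopping occurs for large $q$. The last assertion follows from the same convergence of integrals. ∎

**Lemma 6.** Let $0\le\kappa\le k_s\le\bar d+\kappa$, and let $P$ lie in the interior of $\Omega$. Suppose that:

1. $\theta_0$ is nonresonant, and all weights near it are active.
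2. At $\theta_0$, the conclusion of Lemma 3(b) holds on some $\mathcal C\subset\Omega$ for $2\le l\le L$.
3. $\mathcal I$ contains the base weights. At $\theta_0$, every B-spline whose weight is outside $\mathcal I$ vanishes near the range on $\Omega$ of the node it acts on.

Then the closed loop is rewritable outside $\mathcal I$ at level $\bar r$, using $\|d\|\le k_s-\kappa$.

*Proof:* Fix $\epsilon$ and $\theta^\dagger$. Let $\mathcal O$ be the interior of the set of active, nonresonant weights of norm less than $\bar\theta$. Call a solution of (8) *quiet* if it begins and ends with $e=0$ and satisfies

$$\|e\|<\epsilon,\qquad \hat\theta\in\mathcal O,\qquad \|d\|\le k_s-\kappa,\qquad \langle\mu_t,\|r(\cdot+e,\hat\theta)\|^2\rangle<\bar r^2.$$

Let $\mathcal R$ be the closure of the set of final weights of quiet solutions from $\theta_0$. It contains $\theta_0$.

*Step 1: available directions.* Fix $\vartheta\in\mathcal R\cap\mathcal O$, with $\mu_0$ and $\nu_i$ as in (4). In this step, constants in $O(\cdot)$ may depend on all the fixed data. For $y\in\mathcal X$, an index $j$, and $\sigma=\pm1$, define

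$$\mu\triangleq\mu_0+\sigma\kappa\nu_j+\alpha\Big(\mathbf 1_y-\mu_0-\sum_ir_i(y,\vartheta)\nu_i\Big).$$

For small $\alpha\ge0$, this is a probability vector that is positive on $P$ and satisfies $\langle\mu,\|r\|^2\rangle<\bar r^2$. By (4),

$$\langle\mu,r\rangle=\sigma\kappa\mathbf e_j,\qquad \langle\mu,J\rangle=(1-\alpha)\langle\mu_0,J\rangle+\alpha J(y,\vartheta).$$

On $0\le t\le1$, prescribe a pulse of small area $a\ge0$:

$$e(t)=6\sigma a\,t(1-t)\,\mathbf e_j,\qquad d=\sigma(k_s-\kappa)\mathbf e_j,\qquad \mu_t=\mu+\sum_i\chi_i\nu_i.$$

Choose $\chi\in\mathbb R^n$ to solve

$$\langle\mu_t,r(\cdot+e,\hat\theta)\rangle=\sigma\kappa\mathbf e_j+\dot e+k_ee.$$

At $a=0$ and $\hat\theta=\vartheta$, this linear system has the identity as its matrix and $\chi=0$ as its solution. Nearby, $\chi$ is Lipschitz in $\hat\theta$ and is $O(a+\|\hat\theta-\vartheta\|)$. Hence $\mu_t$ is a probability vector, and the first line of (8) holds with the selection $\sigma\mathbf e_j\in\mathrm{SGN}(e)$. The second line then determines $\hat\theta$.

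Starting within $O(a)$ of $\vartheta$, the pulse is quiet and changes the weights by $\gamma\sigma a\langle\mu,J\rangle^\top\mathbf e_j+O(a^2)$. Follow it with a pulse of sign $-\sigma$ and area $(1-\alpha)a$, built from $\mu_0-\sigma\kappa\nu_j$. The terms containing $\langle\mu_0,J\rangle$ cancel, which leaves

$$\gamma\sigma\alpha a\,J(y,\vartheta)^\top\mathbf e_j+O(a^2).$$

Every $v\in\mathcal D(\vartheta)$ is a finite nonnegative combination of these leading terms. Concatenate the corresponding pulses, with areas proportional to $\delta$, starting from an attained weight within $\delta^2$ of $\vartheta$. This gives $\operatorname{dist}(\vartheta+\delta v,\mathcal R)=O(\delta^2)$.

By the invariance theorem, $\mathcal R$ is forward invariant in $\mathcal O$ under every locally Lipschitz field with $V(\vartheta)\in\mathcal D(\vartheta)$ on $\mathcal O$.

*Step 2: a path to the target.* Let $\Delta\triangleq\theta^\dagger-\theta_0$. Let $\Pi_l$ be the orthogonal projector onto $\operatorname{span}\{X_l(y,\theta^\dagger):y\in\mathcal X\}$. For $l=1,\dots,L$ in turn, move layer $l$ along a straight line by $\Delta_l\Pi_l$.

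By induction, $X_l=X_l(\cdot,\theta^\dagger)$ on $\mathcal X$ during stage $l$, and the stage ends with

$$\eta_{l+1}=(\theta_{0,l}+\Delta_l\Pi_l)X_l=\theta_l^\dagger X_l.$$

Thus the endpoint has all the node functions of $\theta^\dagger$. The path stays within $\|\Delta\|$ of $\theta_0$, and hence inside the projection ball.

Each row of $\Delta_l\Pi_l$ is a finite combination of vectors $X_l(y,\theta^\dagger)^\top$. Replacing $\theta^\dagger$ by $\vartheta$ in these combinations defines a locally Lipschitz field $V_l(\vartheta)$, supported in layer $l$. Stage $l$ is an integral curve of $V_l$. By Lemma 2, $V_l(\vartheta)\in\mathcal D(\vartheta)$ on $\mathcal O$.

*Step 3: the path lies in $\mathcal O$.* By hypothesis 3, the networks $\theta^\dagger$ and $\theta_0$ have the same node values on $\Omega$, and the edge functions of $\Delta$ vanish near those values.

Each row of $\Delta_l-\Delta_l\Pi_l$ annihilates $X_l(\cdot,\theta_0)$ on $\Omega$. Its edge functions are therefore constant near the node values on $P$, and these constants sum to zero. This follows from hypothesis 2 for $l\ge2$, and from the independence of the input coordinates for $l=1$. The same property then holds for $\Delta_l\Pi_l$.

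Consequently, at any point $\theta_0+v$ of the path, the base weights of $v$ vanish, and

$$\Phi(y,\vartheta+v)=\Phi(y,\vartheta)\qquad\text{for } y\in P \text{ and } \vartheta \text{ near } \theta_0.$$

The same identity holds for $J$. By hypothesis 1, a neighborhood of $\theta_0+v$ is active and nonresonant, so the path lies in $\mathcal O$.

Steps 1–3 place the endpoint in $\mathcal R$. Applying Lemma 5 to a quiet solution that ends sufficiently close to it gives the three bounds in Definition 1. ∎

## IV. Stability Analysis

The sufficient condition is obtained by applying the Lyapunov argument of [4] on a small ball. Let $\tilde\theta\triangleq\theta-\hat\theta$, $R\triangleq r-J\tilde\theta$, and

$$\mathcal V\triangleq\tfrac12\|e\|^2+\tfrac1{2\gamma}\|\tilde\theta\|^2.$$

Along (2), for almost all time,

$$\dot{\mathcal V}\le-k_e\|e\|^2-(k_s-\bar d-\|R\|)\|e\|. \tag{9}$$

**Theorem 1.** Suppose $\theta$ or $\theta_0$ belongs to $\mathcal W$, $\|\theta-\theta_0\|\le\rho\le c\min\{1,\sqrt\gamma\}$, and $\|\theta\|+\rho<\bar\theta$. If

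$$k_s\ge\bar d+Cg(\rho),$$

then every reference and admissible disturbance give $\|\tilde\theta\|\le\rho$ and $\|e\|\le\rho/\sqrt\gamma$ for all time, and $e\to0$.

*Proof:* If $\rho\ge1/G$, Lemma 1(a) gives $\|r(x_d,\theta_0)+d\|\le k_s$. Then $e\equiv0$, $\hat\theta\equiv\theta_0$ is the solution.

If $\rho<1/G$, Lemma 1(b) gives $\|R\|\le CG\rho^2$ while $\|\tilde\theta\|\le2\rho$ and $\|e\|\le2\rho/\sqrt\gamma$. In that region, (9) yields $\dot{\mathcal V}\le-k_e\|e\|^2$. Hence $\mathcal V\le\rho^2/(2\gamma)$, the region is never left, and the stated bounds hold. Since $e\in\mathcal L_2$ and $\dot e$ is bounded, Barbalat's lemma gives $e\to0$. ∎

The next theorem shows that the order of this margin cannot be reduced.

**Theorem 2.** For a.e. $\theta_0\in\mathcal W$, there is an index set $\mathcal I$, with $|\mathcal I|\le C$, that has the following property. For every $0<\rho\le c$, there is a plant $\theta$ with $\|\theta-\theta_0\|\le\rho$, differing from $\theta_0$ in $3n+1$ weights, such that for all $k_e,\gamma>0$ and

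$$k_s\le\bar d+cg(\rho),$$

the closed loop is rewritable outside $\mathcal I$ at level $C\rho$. If $k_s\le cg(\rho)$, the disturbance can be taken to be zero.

*Proof:* There are countably many rational pairs $(P,\mathcal C)$. Thus a.e. $\theta_0$ is nonresonant and satisfies Lemma 3 for all of them.

Apply Section III-C with $\vartheta^\circ=\theta_0$, and let $\kappa=\min\{k_s,cg(\rho)\}$. Lemma 4 supplies the plant and makes $\theta_0$ active. By Lemma 3(a), all nearby weights are active. Hypothesis 2 of Lemma 6 follows from Lemma 3(b), and hypothesis 3 follows from the definition of $\mathcal I$. Lemma 6 now gives the result, with $\|d\|\le k_s-\kappa\le\bar d$. ∎

In Theorem 2 the plant depends on $\rho$. The failure also occurs for a fixed smooth plant.

**Theorem 3.** For a.e. $\theta\in\mathcal W$, there are $\rho_0\in(0,1/G]$ and an index set $\mathcal I$ with $|\mathcal I|\le C$ such that the following holds. For each $0<\rho\le\rho_0$, there is a set of positive measure of initial estimates within $\rho$ of $\theta$ for which, whenever $k_s\le\bar d+cG\rho^2$:

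(a) The closed loop is rewritable outside $\mathcal I$ at level $C\rho$.

(b) If $\bar\theta>\|\theta\|+2$, some reference and admissible disturbance give $\sup_t\|e(t)\|\ge e_*$. Here $e_*>0$ may depend on the plant, $G$, $k_e$, $\gamma$, and $\bar d$, but not on $\rho$ or $k_s$.

If $k_s\le cG\rho^2$, the disturbance can be taken to be zero in both parts.

*Proof:* (a) Take $\theta$ that satisfies Lemma 3 for all rational $(P,\mathcal C)$, and apply Section III-C with $\vartheta^\circ=\theta$. Let $v=v_1+v_2$.

For small $s$, equation (7) with $\tau=s$ evaluates $\langle\lambda_j,\Phi(\cdot,\theta+sv)-\Phi(\cdot,\theta)\rangle$. Divide it by $s^2$ and let $s\to0$. The matrix $H$ with columns

$$H\mathbf e_j=\tfrac12\langle\lambda_j,\partial^2_\vartheta\Phi(\cdot,\theta)[v,v]\rangle$$

then satisfies $\|H^{-1}\|\le C/G$.

Consider the estimate $\vartheta_s\triangleq\theta-sv$, with $s=\rho/(2\sqrt{3n+1})$. By Lemma 3(a), there are $\lambda_j^s\to\lambda_j$ that annihilate $1$ and $J(\cdot,\vartheta_s)$. Taylor expansion about $\vartheta_s$ gives

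$$\langle\lambda_j^s,r(\cdot,\vartheta_s)\rangle=s^2\big(H\mathbf e_j+o(1)\big).$$

The residuals at the $y_j^\pm$ are the same as in Lemma 4. The construction of $\nu_j$ and $\mu_0$ in that proof therefore applies. For small $\rho$, it makes $\vartheta_s$ active with $\bar r=C\rho$ and $\kappa=cG\rho^2$, and hence with every smaller $\kappa$.

The rank is constant near $\theta$, so a neighborhood of $\vartheta_s$ is active. Almost every point of a small such neighborhood satisfies the three hypotheses of Lemma 6. Apply that lemma with $\kappa=\min\{k_s,cG\rho^2\}$.

(b) The range of $\zeta$ on $\mathcal X$ has length at least $c$. Hence the edge from $\zeta$ to output 1 has a spline weight outside $\mathcal I$ whose B-spline is at least $c_2>0$ at $\zeta(y)$ for some $y\in\mathcal X$.

Let $\theta^\dagger$ be $\theta_0$ with this weight increased by one. For small $\rho$, the proof of Lemma 6 provides a quiet solution that ends with $r_1(y,\hat\theta)\le-3c_2/4$. Continue it with $\mu_t=\mathbf 1_y$ and $d=-(k_s-\kappa)\mathbf e_1$. Then

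$$\dot e_1\le-k_ee_1+\kappa+r_1(y+e,\hat\theta).$$

For small $\rho$, the right side is at most $-c_2/4$ in a neighborhood of the starting state whose size is independent of $\rho$ and $k_s$. The velocity of the state is bounded there, also independently of $\rho$ and $k_s$. Hence $|e_1|$ reaches a fixed value $2e_*$. Lemma 5 transfers the bound $e_*$ to a smooth reference. ∎

## V. Implications

### A. Tracking and Approximation Performance

For $\rho\le1/G$, the remainder on a ball of radius $\rho$ is $O(G\rho^2)$. Theorem 2 therefore shows that the term $\bar R$ in (1) has the correct order for weight stability, including its dependence on the grid.

For $\rho\ge1/G$, the required margin has order $\rho$. By the proof of Theorem 1, a margin of that same order prevents the estimate from moving at all. Thus, once the weight uncertainty exceeds the knot spacing, adaptation cannot save more than a constant factor of the margin while remaining stable for all references.

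Depth is essential. For $L=1$, the remainder is zero, and (9) gives stability with $k_s=\bar d$ for every grid. For $L\ge2$ and that same gain, Theorem 3 produces a burst of fixed size from arbitrarily small weight errors.

### B. Reliability of the Functional Decomposition

The set $\mathcal I$ consists of the base weights and one window of length $O(1/G)$ on each edge. All other spline coefficients of the target are arbitrary, subject to the projection ball. Matching the node functions determines the first-layer edges up to additive constants. It determines the later edges up to whatever redundancy the target itself has.

The simulations in [4] report the tracking error and the approximation error along the trajectory. During rewriting, the first is arbitrarily small, and the second has a root-mean-square value of order at most $\rho$. Below the threshold, these two measures therefore cannot certify the displayed decomposition, even when the plant is exactly representable and the initial estimate is accurate.

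## VI. Conclusions

For deep Lb-KANs in the smooth, fine-grid class considered here, the sliding margin needed for weight stability over all references has order $\rho\min\{1,G\rho\}$. Below that order, a few mismatched spline coefficients allow the reference to rewrite the rest of the network. Spline locality makes this possible, because it lets the mismatch persist while the other weights move.

The lower bounds concern stability and finite-time behavior. They do not assert that the tracking error fails to converge. The constants are not optimized, and the coarse grid and slow sinusoids simulated in [4] are not covered. The threshold under a prescribed limit on the reference speed remains open.
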